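\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\jap}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title{\bf\Large The infinite horizon LQ-problem for composite systems of PDEs
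beyond exponential stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the infinite horizon linear-quadratic problem for $y'=Ay+Bu$, where $A$ generates a bounded semigroup on a Hilbert space, $B$ is any control operator with values in the extrapolation space, and the cost is the integral of $\|y\|^2+\|u\|^2$. For coupled hyperbolic/parabolic systems this cost may be infinite for some initial states, whatever the control. For every $\alpha>0$ we prove that three properties are equivalent: (a) the Hautus test holds on the imaginary axis with a loss $|s|^\alpha$; (b) all states with $\alpha/2$ derivatives in the scale of $A$ have finite cost; (c) sufficiently smooth states have finite cost, and the optimal state semigroup decays like $t^{-1/\alpha}$ on the domain of its generator, in the norm defined by the optimal cost. When they hold, the optimal feedback is given by a possibly unbounded solution of the algebraic Riccati equation, posed on a core of the closed-loop generator. The theory applies with $\alpha=1$ to a Stokes--Lam\'e interaction controlled on a smooth interface, provided part of the outer boundary is traction free and the solid is subject to a restoring force. For concentric balls this exponent is optimal, and the control at least halves the regularity needed for the energy to be integrable in time.
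\end{abstract}

\section*{Introduction}

{\bf Historical background and motivation. }
The Riccati theory of the infinite horizon linear-quadratic (LQ) problem for a boundary control system $y'=Ay+Bu$ traditionally rests on hypotheses of two kinds. Those of the first kind are local in time and restrict the singularity of $e^{At}B$. They are the analyticity of $e^{At}$ for parabolic equations and the admissibility of $B$ for hyperbolic ones; see \cite{FLT,LT}. For systems which couple the two types of dynamics, Acquistapace, Bucci and Lasiecka introduced in \cite{ABL05} a class based on a decomposition of $B^*e^{A^*t}$, and they developed its infinite horizon theory in \cite{ABL13}.

The second kind of hypothesis concerns large times. It is the {\em finite cost condition}: every initial state must admit a control of finite cost. If the whole energy is penalized, it amounts, for well-posed systems, to exponential stabilizability \cite{Mik}. In \cite{ABL13} the free dynamics is assumed to be exponentially stable, and the removal of this assumption is listed as an open task in \cite{AB}.

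Exponential stability holds for the thermoelastic plate treated in \cite{ABL13}. Fluid-structure interactions, the other motivation of that work, behave differently. Elastic waves of high frequency are almost entirely reflected at the interface, so that the energy does not decay uniformly; see \cite{ZZ,ALT} for the heat-wave model. The Riccati theories in \cite{LTu,BL} for the Stokes--Lam\'e system are set on a finite horizon. For the version of this system considered below, we show that the finite cost condition can indeed fail. One must then ask which initial states have finite cost, whether their optimal controls still come from a Riccati operator, and how fast the optimal states decay.

\smallskip
Da Prato and Delfour \cite{DD}, for bounded $B$, and Opmeer and Staffans \cite{OS}, for very general systems, constructed unbounded Riccati operators on the set of states of finite cost. Their theories take this set as given. The work closest to ours is that of Han and Zuazua \cite{HZ}. They consider conservative second order systems with bounded control and observation operators, and they derive finite cost for smooth data, together with decay estimates, from weak observability inequalities on a fixed time interval. Hautus tests with frequency dependent constants appear in \cite{Mil}. Chill, Paunonen, Seifert, Stahn and Tomilov \cite{CPSST} used them to obtain decay rates for the collocated feedback $u=-B^*y$. In the absence of control, polynomial decay is characterized by the theorem of Borichev and Tomilov \cite{BT}; for integral criteria of Datko type see \cite{Wak,PSV}.

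\medskip
{\bf Present work. }
We address the three questions above for bounded semigroups and the energy cost. No admissibility or other regularity of $e^{At}B$ is required. Theorem~\ref{t:equiv} shows that a single exponent $\alpha$, read off from a stationary inequality, determines both the regularity $\alpha/2$ which guarantees finite cost and the decay exponent $1/\alpha$ of the optimal state semigroup. The conditions are necessary and sufficient, with no loss at the endpoint. Theorem~\ref{t:main} then provides the Riccati equation on a core of the closed-loop generator, the feedback synthesis, a uniqueness property, and a rate of convergence of the finite horizon problems.

The main difficulty is that the Hautus test controls the adjoint state only on the whole time axis, whereas the control problem is posed on a half-line. Cutting off in time and applying Plancherel's theorem is a known device \cite{BZ,Mil}. When the Hautus constants are unbounded, however, no single cut-off error can be absorbed. In Theorem~\ref{t:key} we use a different time scale for each frequency scale, together with filters which involve only future times, and we close the estimate by a recursion between the scales.

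In Theorem~\ref{t:fsi} we verify the test with $\alpha=1$ for a Stokes--Lam\'e system with interface control, an outlet in the outer boundary and a restoring force in the solid.

Two limitations should be stated. The cost must be coercive in the state. Moreover, of the two forms of the Riccati equation in \cite{ABL13}, we obtain the one posed on closed-loop states. We make no claim on the form posed on $\cD(A)$, which for general $B$ is known to require a correction \cite{WZ}.

\medskip
{\bf Paper outline. }
Section~\ref{s:one} contains the setting and the abstract results. The estimate on the half-line is proved in Section~\ref{s:two}. In Section~\ref{s:three} we construct the Riccati operator and study the closed loop. Section~\ref{s:four} completes the proofs of the abstract results. Section~\ref{s:five} treats the fluid-structure interaction, and a trace estimate used there is proved in the Appendix.

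\section{The mathematical problem. Main results}\label{s:one}

Let $Y$ and $U$ be separable complex Hilbert spaces. We study the system
\begin{equation}\label{e:state}
y'(t)=Ay(t)+Bu(t),\quad t>0,\qquad y(0)=x,
\end{equation}
under the following standing hypothesis.

\begin{assumption}\label{h:basic}
The operator $A$ generates a $C_0$-semigroup on $Y$ with $C_A:=\sup_{t\ge0}\|e^{At}\|<\infty$, and $B\in\cL(U,Y_{-1})$, where $Y_{-1}:=[\cD(A^*)]'$.
\end{assumption}

For $x\in Y_{-1}$ and $u\in L^2(0,\infty;U)$, the mild solution of \eqref{e:state} is continuous with values in $Y_{-1}$. We set
\[
J(x,u)=\int_0^\infty\big(\|y(t)\|_Y^2+\|u(t)\|_U^2\big)\,dt ,
\]
with $J(x,u)=\infty$ unless $y\in L^2(0,\infty;Y)$.

\begin{problem}[The optimal control problem]
Given $x$, minimize $J(x,u)$ over $u\in L^2(0,\infty;U)$.
\end{problem}

The space of {\em states of finite cost} is
\[
\cH=\{x\in Y_{-1}:\ \inf_uJ(x,u)<\infty\},\qquad \|x\|_\cH^2=\inf_uJ(x,u).
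\]
Initial states in $Y_{-1}$ are allowed because a solution of finite cost may leave $Y$ on a null set of times. By the elementary Lemma~\ref{l:dual}, $\cH$ is a Hilbert space, each $x\in\cH$ has a unique optimal pair $z_x=(\hat y,\hat u)$, and $\Phi(t)x:=\hat y(t)$ is a $C_0$-semigroup of contractions on $\cH$. We denote its generator by $A_P$.

The {\em Hautus function} $\mu(s)\in(0,\infty]$, $s\in\R$, is the best constant in
\begin{equation}\label{e:hautus}
\|\phi\|_Y\le\mu(s)\big(\|(is-A)^*\phi\|_Y^2+\|B^*\phi\|_U^2\big)^{1/2},\qquad\phi\in\cD(A^*).
\end{equation}
Regularity is measured by the real interpolation spaces $Y_\theta=(Y,\cD(A^n))_{\theta/n,2}$, $\theta>0$, which do not depend on the integer $n>\theta$. If $e^{At}$ is contractive, then $Y_\theta=\cD((I-A)^\theta)$; see \cite{Lun}. We write $\jap s=\max\{1,|s|\}$.

\subsection{Statement of the main results}

\begin{theorem}\label{t:equiv}
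Under Assumption~\ref{h:basic}, the following are equivalent for each $\alpha>0$.
\begin{enumerate}
\item[(a)] There is $C$ such that $\mu(s)\le C\jap s^\alpha$ for all $s\in\R$.
\item[(b)] $Y_{\alpha/2}\subset\cH$.
\item[(c)] $Y_\theta\subset\cH$ for some $\theta>0$, and
$\|\Phi(t)(I-A_P)^{-1}\|_{\cL(\cH)}=O(t^{-1/\alpha})$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:main}
Let Assumption~\ref{h:basic} and condition (a) hold. Let $m$ be the least integer larger than $\alpha$, and set $\cC=\cD(A_P^{m+1})$, which is a $\Phi(t)$-invariant core for $A_P$.
\begin{enumerate}
\item[S1.] There is a non-negative self-adjoint operator $P$ in $Y$ such that $\cD(P^{1/2})=\cH\cap Y$ and $\min_uJ(x,u)=\|P^{1/2}x\|_Y^2$ on this domain.

\item[S2.] We have $\cD(A_P^m)\subset\cD(P)$ and $P\in\cL(\cC,\cD(A^*))$. For $x\in\cC$ we have $A_Px=Ax-BB^*Px$, and the algebraic Riccati equation
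\begin{equation}\label{e:are}
A^*Px+P(Ax-BB^*Px)+x=0
\end{equation}
holds in $Y$. In particular, for $x,\xi\in\cC$,
\begin{equation}\label{e:are2}
(A^*Px,\xi)_Y+(x,A^*P\xi)_Y-(B^*Px,B^*P\xi)_U+(x,\xi)_Y=0 .
\end{equation}

\item[S3.] If $x\in\cC$, then $\hat u(t)=-B^*P\hat y(t)$ for all $t\ge0$. For every $x\in\cH$,
\[
\hat u(t)=-\lim_{N\to\infty}B^*P\,(I-A_P/N)^{-m-1}\hat y(t)\qquad\text{for a.e. }t>0 .
\]

\item[S4.] (Uniqueness.) Let $P_1$ be a non-negative self-adjoint operator in $Y$ with $\cD(A^k)\subset\cD(P_1^{1/2})$ for some $k$. Let $y\in C^1([0,\infty);\cD(P_1))$ satisfy $P_1y(t)\in\cD(A^*)$ and $y'=Ay-BB^*P_1y$. If $P_1$ satisfies \eqref{e:are} at $x=y(t)$ for all $t\ge0$, then $y$ is the optimal state from $y(0)$, and $P_1y(t)=Py(t)$.

\item[S5.] If $0\le\delta<1/2$ and $x\in Y_{\alpha/2+\delta}$, then
\[
\int_0^\infty(1+t)^{2\delta/\alpha}\big(\|\hat y(t)\|_Y^2+\|\hat u(t)\|_U^2\big)\,dt\le C_\delta\|x\|_{Y_{\alpha/2+\delta}}^2 .
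\]

\item[S6.] For $\delta$ and $x$ as in S5 and $T\ge1$, let $V_T(x)$ and $z_{x,T}$ be the optimal cost and the optimal pair of the problem on $(0,T)$, the pair being extended by zero. Then
\[
\|z_x-z_{x,T}\|_{L^2(0,\infty;Y\times U)}^2=\|P^{1/2}x\|_Y^2-V_T(x)\le C_\delta T^{-2\delta/\alpha}\|x\|_{Y_{\alpha/2+\delta}}^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remarks}
(i) A term $\|Ry\|^2$, with $R$ bounded and bounded below, may replace $\|y\|^2$ in the cost. It suffices to change the inner product of $Y$, which affects $\mu$ only by a bounded factor.

(ii) We have $\mu(s)\le\|(is-A)^{-1}\|$. Hence every polynomially stable system satisfies (a) for some $\alpha$, whatever the control operator. On the other hand, (a) allows $A$ to be skew-adjoint.

(iii) Let $A$ be skew-adjoint and $B$ bounded. The weak controllability hypothesis of \cite{HZ} has the form $\|(I-A)^{-\alpha}\phi\|^2\le C\int_0^{T_0}\|B^*e^{A^*t}\phi\|^2dt$. Inserting approximate eigenvectors shows that it implies (a). Finite cost is obtained in \cite{HZ} on $Y_\alpha$, and here on $Y_{\alpha/2}$. For the same systems, \cite{CPSST} deduces from (a) the rate $t^{-1/(2\alpha)}$ for the collocated feedback, measured in the norm of $Y$ rather than that of $\cH$.

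(iv) Under the finite cost condition and for admissible $B$, equation \eqref{e:are2} goes back to \cite{FLT}. The limit in S3 is a variant of the Yosida extension of G.~Weiss \cite{Wei}.
\end{remarks}

\subsection{Notation}
We set $E=L^2(0,\infty;Y\times U)$. Norms and inner products of functions of time are those of $L^2(0,\infty)$ unless otherwise indicated, and $\partial=d/dt$. The space $H^\theta_+$ consists of the Hilbert space valued functions in $H^\theta(\R)$ which vanish for $t<0$. We fix a smooth function $\chi:\R\to[0,1]$, equal to $1$ on $(-\infty,1/2]$, supported in $(-\infty,1)$ and with $|\chi'|\le3$, and we set $\chi_T(t)=\chi(t/T)$. For $N\ge1$ let
\[
Q_Nf(t)=N\int_0^\infty e^{-N\tau}f(t+\tau)\,d\tau,\qquad\text{so that}\quad(1-\partial/N)Q_N=I .
\]
This operator is a contraction on $L^2(0,\infty)$ and on $L^2(\R)$, where its Fourier symbol is $N/(N-is)$.

\section{The adjoint equation: an estimate on the half-line}\label{s:two}

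\subsection{Preliminary results}
Let $x\in Y_{-1}$ and $g\in L^2(0,\infty;Y)$. A pair $z=(y,u)\in E$ is a {\em trajectory from $x$ with source $g$} if $y$ is the mild solution of $y'=Ay+Bu+g$, $y(0)=x$. If no source is mentioned, then $g=0$. Since $A\in\cL(Y,Y_{-1})$, the definition means that $y\in H^1(0,\infty;Y_{-1})$ and that the equation holds in $Y_{-1}$. In particular,
\begin{equation}\label{e:trace-x}
\|x\|_{Y_{-1}}\le C(\|z\|+\|g\|).
\end{equation}
We introduce the test functions and the adjoint operator
\[
\cT=C_c^\infty([0,\infty);\cD(A^*)),\qquad\cG p=(-p'-A^*p,\,-B^*p).
\]
Test functions need not vanish at $t=0$. By integration by parts, $z\in E$ is a trajectory from $x$ with source $g$ if and only if
\begin{equation}\label{e:weak}
(z,\cG p)=\langle x,p(0)\rangle+(g,p)\qquad\forall p\in\cT .
\end{equation}
Left translations and the operators $Q_N$ preserve $\cT$ and commute with $\cG$. Let $\cO$ be the closure of $\cG\cT$ in $E$.

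\begin{lemma}\label{l:dual}
(i) A trajectory from $x$ with source $g$ and norm at most $c$ exists if and only if $|\langle x,p(0)\rangle+(g,p)|\le c\|\cG p\|$ for all $p\in\cT$.

(ii) For $x\in\cH$, the optimal pair $z_x$ exists and is the only trajectory from $x$ which belongs to $\cO$. The space $\cH$ is a Hilbert space, continuously embedded in $Y_{-1}$, and $x\mapsto z_x$ is a linear isometry.

(iii) $\Phi(t)$ is a $C_0$-semigroup of contractions on $\cH$, and $z_{\Phi(t)x}=z_x(t+\cdot)$. If $x\in\cD(A_P)$, then $z_x\in H^1(0,\infty;Y\times U)$, $x\in Y$, and
\begin{equation}\label{e:gen}
A_Px=Ax+B\hat u(0),\qquad\|x\|_Y^2+\|\hat u(0)\|_U^2=-2\re(A_Px,x)_\cH .
\end{equation}
\end{lemma}

\begin{proof}
Part (i) is the Riesz theorem in $\cO$, applied to \eqref{e:weak}. By \eqref{e:weak}, the trajectories from $x$ form a coset of $\cO^\perp$, whose element of least norm is its only element in $\cO$. By \eqref{e:trace-x}, the set of all trajectories is closed in $E$. This gives (ii).

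The function $z_x(t+\cdot)$ is a trajectory from $\hat y(t)$ and lies in $\cO$, so it is optimal. Hence $\Phi$ is unitarily equivalent to the left translation semigroup on a closed invariant subspace of $E$. To obtain \eqref{e:gen}, evaluate the state equation at $t=0$ and differentiate $\|\Phi(t)x\|_\cH^2=\int_t^\infty\|z_x\|^2$.
\end{proof}

We set $J_N=(I-A_P/N)^{-1}$. This is a contraction on $\cH$, and $z_{J_Nx}=Q_Nz_x$.

\subsection{From the Hautus test to the half-line}\label{ss:key}
The implication (c)$\Rightarrow$(a) will require bounds for $\mu$ which are not powers. Given $\beta>0$, a {\em $\beta$-majorant} is a non-decreasing function $M:[1,\infty)\to[1,\infty)$ such that
\[
\mu(s)\le M(\jap s)\quad(s\in\R),\qquad M(Lr)\le L^\beta M(r)\quad(L,r\ge1).
\]
{\em In this subsection and in Section~\ref{s:three} we assume that a $\beta$-majorant $M$ exists. We denote by $m$ the least integer larger than $\beta$, and we set $n=m+1$.} Under (a) we take $\beta=\alpha$ and $M(r)=Cr^\alpha$.

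\begin{theorem}\label{t:key}
There is a constant $C$, depending only on $C_A$ and $\beta$, such that
\[
\|Q_N^mp\|\le CM(N)\|\cG p\|\qquad\forall p\in\cT,\ N\ge1 .
\]
\end{theorem}

\begin{proof}
Fix $p$ and put $a(N)=\|Q_N^mp\|$. Let $L\ge2$ and $T>0$, to be chosen below. Set
\[
q=Q_N^mp,\qquad r=Q_{LN}^mp,\qquad\vartheta=1-\chi_T,\qquad c=1+C_A,
\]
and extend $q$ and $r$ by zero to $t<0$. Note that $\|\cG q\|\le\|\cG p\|$.

\smallskip
1. {\em The initial layer.} With $f=-q'-A^*q$ we have
\begin{equation}\label{e:back}
q(t)=e^{A^*\tau}q(t+\tau)+\int_0^\tau e^{A^*\tau'}f(t+\tau')\,d\tau',\qquad t,\tau\ge0 .
\end{equation}
Taking $\tau=T$ gives $\|q\|_{L^2(0,T)}\le C_A\|q\|_{L^2(T,2T)}+C_AT\|\cG p\|$. Since $\vartheta=1$ on $[T,\infty)$, it follows that
\[
a(N)\le c\|\vartheta q\|+cT\|\cG p\| .
\]

2. {\em Low frequencies.} The function $\vartheta q$ is smooth and compactly supported on $\R$. If $\phi(s)$ is its Fourier transform, then that of $\cG(\vartheta q)=\vartheta\cG q-(\vartheta'q,0)$ is $((is-A)^*\phi(s),-B^*\phi(s))$. Let $\Pi$ be the Fourier projection on $|s|\le LN$. By \eqref{e:hautus} and Plancherel's theorem,
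\[
\|\Pi(\vartheta q)\|_{L^2(\R)}\le M(LN)\Big(\|\cG p\|+\frac3T\,a(N)\Big).
\]

3. {\em High frequencies.} On $[0,\infty)$ we have $q=Sr$, where
\[
S=\big(L^{-1}I+(1-L^{-1})Q_N\big)^m\quad\text{has symbol}\quad\Big(\frac{LN-is}{L(N-is)}\Big)^m .
\]
For $|s|\ge LN$ the symbol has modulus at most $(\sqrt2/L)^m$. Moreover, $S$ is the average of the left translations with respect to a probability measure $\nu$ on $[0,\infty)$ whose mean is at most $m/N\le m$. For all $t\in\R$,
\[
\big(\vartheta q-S(\vartheta r)\big)(t)=\int\big(\vartheta(t)-\vartheta(t+\tau)\big)\,r(t+\tau)\,d\nu(\tau),
\]
and this function has norm at most $3m\,a(LN)/T$ in $L^2(\R)$. Therefore
\[
\|(I-\Pi)(\vartheta q)\|_{L^2(\R)}\le\Big(\big(\sqrt2/L\big)^m+\frac{3m}T\Big)a(LN).
\]

4. {\em The recursion.} Since $m>\beta$, we can fix $L$ so that $c(\sqrt2/L)^m\le L^{-\beta}/8$. Take $T=24\,c\,mL^\beta M(LN)$. The three steps give
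\[
a(N)\le CM(N)\|\cG p\|+\tfrac12a(N)+\tfrac14L^{-\beta}a(LN).
\]
The number $a^*=\sup_{N\ge1}a(N)/M(N)$ is at most $\|p\|$, hence finite. Since $M(LN)\le L^\beta M(N)$, the last inequality yields $a^*\le2C\|\cG p\|+a^*/2$. This proves the theorem.
\end{proof}

For $x\in\cD(A^n)$ we write $|x|_N=\|x\|_Y+N^{-n}\|A^nx\|_Y$. By the moment inequality, $\|A^jx\|_Y\le CN^j|x|_N$ for $0\le j\le n$.

\begin{corollary}\label{c:primal}
Let $N\ge1$.

(i) For $g\in H^m_+$ there is a trajectory from $0$ with source $g$ and norm at most $CM(N)\|(1+\partial/N)^mg\|$.

(ii) $\cD(A^n)\subset\cH$, and $\|x\|_\cH\le CM(N)^{1/2}|x|_N$ for $x\in\cD(A^n)$.
\end{corollary}

\begin{proof}
Integration by parts gives $(g,p)=((1+\partial/N)^mg,Q_N^mp)$ for $p\in\cT$. Thus (i) follows from Theorem~\ref{t:key} and Lemma~\ref{l:dual}(i).

For (ii), let $T\ge1$ and set
\begin{equation}\label{e:cut}
y(t)=\chi_T(t)e^{At}x,\qquad g(t)=\chi_T'(t)e^{At}x .
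\end{equation}
Then $(y,0)$ is a trajectory from $x$ with source $g\in H^n_+$, and for $0\le j\le n$
\begin{equation}\label{e:cut-est}
\|\partial^jy\|\le CT^{1/2}N^j|x|_N,\qquad\|\partial^jg\|\le CT^{-1/2}N^j|x|_N .
\end{equation}
Subtract the trajectory given by (i) and take $T=M(N)$.
\end{proof}

\section{The optimal cost operator and the closed loop}\label{s:three}

\subsection{The Riccati operator $P$}
The form $(\cdot,\cdot)_\cH$ with domain $\cH\cap Y$ is closed in $Y$, because $\cH$ and $Y$ both embed continuously in $Y_{-1}$. It is densely defined by Corollary~\ref{c:primal}(ii). We let $P$ be the associated self-adjoint operator, which gives Statement S1. Thus $x\in\cD(P)$ and $Px=p$ mean that $x\in\cH\cap Y$, $p\in Y$, and $(\xi,x)_\cH=(\xi,p)_Y$ for all $\xi\in\cH\cap Y$.

\begin{proposition}\label{p:adjoint}
Let $x\in\cH$ and $N\ge1$. Then $J_N^mx\in\cD(P)$, and
\begin{gather}
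\|PJ_N^mx\|_Y+\|P\Phi(\cdot)J_N^mx\|\le CM(N)\|x\|_\cH,\label{e:P}\\
\int_0^\infty\|\Phi(t)J_N^mx\|_\cH^2\,dt\le CM(N)\|x\|_\cH^2 .\label{e:datko}
\end{gather}
If $p_j\in\cT$ and $\cG p_j\to z_x$ in $E$, then $Q_N^mp_j\to P\Phi(\cdot)J_N^mx$ both in $L^2(0,\infty;Y)$ and uniformly on $[0,\infty)$.
\end{proposition}

\begin{proof}
A sequence $p_j$ as in the statement exists because $z_x\in\cO$. Formula \eqref{e:back} holds for every $q\in\cT$, and averaging it over $\tau\in(0,1)$ gives
\[
\sup_{t\ge0}\|q(t)\|_Y\le C_A(\|q\|+\|\cG q\|).
\]
By Theorem~\ref{t:key}, the functions $q_j=Q_N^mp_j$ therefore converge in $L^2$ and uniformly. Both norms of the limit $p$ are at most $CM(N)\|x\|_\cH$. Let $\xi\in\cH\cap Y$ and test \eqref{e:weak} for $z_\xi$ with $q_j(t+\cdot)$. In the limit we find
\[
(\xi,p(t))_Y=\big(z_\xi,(Q_N^mz_x)(t+\cdot)\big)=(\xi,\Phi(t)J_N^mx)_\cH .
\]
Since $\Phi(t)J_N^mx\in\cD(A_P)\subset Y$, this says that $p(t)=P\Phi(t)J_N^mx$, and \eqref{e:P} follows. Now take $\xi=\Phi(t)J_N^mx$ and integrate in $t$. As $\Phi(\cdot)J_N^mx$ has norm at most $\|x\|_\cH$ in $L^2(0,\infty;Y)$, the Cauchy--Schwarz inequality gives \eqref{e:datko}.
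\end{proof}

\subsection{The resolvent of the optimal state generator}

\begin{proposition}\label{p:res}
The imaginary axis lies in the resolvent set of $A_P$, and
\[
r_P(s):=\|(is-A_P)^{-1}\|_{\cL(\cH)}\le CM(\jap s),\qquad s\in\R .
\]
\end{proposition}

\begin{proof}
All norms in this proof are those of $\cH$. Let $x\in\cD(A_P)$, $f=(is-A_P)x$ and $N=\jap s$. The identity $x=(1-is/N)J_Nx+N^{-1}J_Nf$ gives $\|x\|\le\sqrt2\|J_Nx\|+\|f\|$. By iteration, $\|x\|\le C(\|J_N^mx\|+\|f\|)$.

For $T>0$ we have $\|e^{-isT}\Phi(T)J_N^mx-J_N^mx\|\le T\|f\|$. The integrand in \eqref{e:datko} is non-increasing, so $\|\Phi(T)J_N^mx\|^2\le CM(N)T^{-1}\|x\|^2$. Hence
\[
\|x\|\le C\big(M(N)/T\big)^{1/2}\|x\|+C(1+T)\|f\| .
\]
Taking for $T$ a large multiple of $M(N)$, we obtain $\|x\|\le CM(N)\|f\|$. Since $\Phi$ is contractive, any spectral point of $A_P$ on $i\R$ would be an approximate eigenvalue. The estimate excludes this.
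\end{proof}

\subsection{The Riccati equation and the feedback synthesis}

\begin{proposition}[Statements S2 and S3 of Theorem~\ref{t:main}]
Under (a), Statements S2 and S3 hold.
\end{proposition}

\begin{proof}
By Proposition~\ref{p:adjoint}, $P\in\cL(\cD(A_P^m),Y)$. Let $x=J_1^{m+1}x_0\in\cC$, choose $p_j\in\cT$ with $\cG p_j\to z_{x_0}$, and set $q_j=Q_1^{m+1}p_j$. Then $q_j'=q_j-Q_1^mp_j$. Proposition~\ref{p:adjoint}, applied to $J_1x_0$ and to $x_0$, gives
\[
q_j(0)\to Px,\qquad q_j'(0)\to Px-PJ_1^mx_0=PA_Px .
\]
Since $Q_1$ maps $L^2$ continuously into the bounded continuous functions, we also have $(\cG q_j)(0)\to z_x(0)=(x,\hat u(0))$. Therefore $A^*q_j(0)\to-PA_Px-x$. As $A^*$ is closed, $q_j(0)\to Px$ in $\cD(A^*)$, and
\[
A^*Px+PA_Px+x=0,\qquad\hat u(0)=-B^*Px .
\]
Together with \eqref{e:gen}, this proves \eqref{e:are} and the assertions that precede it. Equation \eqref{e:are2} follows from $(PA_Px,\xi)_Y=\langle Ax-BB^*Px,P\xi\rangle$.

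The first assertion of S3 follows from the invariance of $\cC$. For $x\in\cH$, the vector $-B^*PJ_N^{m+1}\Phi(t)x$ is then the second component of $(Q_N^{m+1}z_x)(t)$. It converges to $\hat u(t)$ at every Lebesgue point of $z_x$.
\end{proof}

\begin{proposition}[Statement S4 of Theorem~\ref{t:main}]
Under (a), Statement S4 holds.
\end{proposition}

\begin{proof}
Set $p=P_1y$ and $z=(y,-B^*p)$. The Riccati equation reads $p'=-A^*p-y$. Hence $p$ is continuous with values in $\cD(A^*)$, and $\cG p=z$. The equations for $y$ and $p$ give $\frac d{dt}(y,p)_Y=-\|z(t)\|^2$. Since $P_1\ge0$, it follows that $z\in E$ and that $P_1^{1/2}y(t)$ is bounded.

Let $\Lambda=(I-A^*)^{-1}$. By the closed graph theorem, $P_1^{1/2}(I-A)^{-k}$ is bounded. Thus $\Lambda^kp(t)=[P_1^{1/2}(I-A)^{-k}]^*P_1^{1/2}y(t)$ is bounded in $Y$. Write $f_\epsilon(t)=\int\varphi_\epsilon(\tau)f(t+\tau)\,d\tau$, where $\varphi_\epsilon$ is a mollifier supported in $(0,\epsilon)$. Iterating the identity $p=(1+\partial)\Lambda p+\Lambda y$, we get
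\[
p_\epsilon=(1+\partial)^k\Lambda^kp_\epsilon+\sum_{j=0}^{k-1}(1+\partial)^j\Lambda^{j+1}y_\epsilon .
\]
So $p_\epsilon$ is bounded in $Y$ on $[0,\infty)$. Consequently $\chi_Tp_\epsilon\in\cT$, and
\[
\cG(\chi_Tp_\epsilon)=\chi_Tz_\epsilon-(\chi_T'p_\epsilon,0)\to z_\epsilon\quad\text{in }E\qquad(T\to\infty).
\]
This shows that $z_\epsilon\in\cO$ and, by \eqref{e:weak}, that $(z_\xi,z_\epsilon)=(\xi,p_\epsilon(0))_Y$ for $\xi\in\cH\cap Y$. Letting $\epsilon\to0$, we find that $z\in\cO$, so that $z$ is optimal, and that $Py(0)=p(0)$. The same argument applies from any initial time.
\end{proof}

\section{The states of finite cost. Rates of decay}\label{s:four}

We use three known results. Let $G$ generate a bounded semigroup $e^{Gt}$ on a Hilbert space $X$.

\smallskip\noindent
{\bf (I)} \cite{Tri,Lun} For $0<\theta<n$, the space $(X,\cD(G^n))_{\theta/n,2}$ consists of the sums $x=\sum_{k\ge0}x_k$ with
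\[
\sum_{k\ge0}2^{2k\theta}\big(\|x_k\|+2^{-kn}\|G^nx_k\|\big)^2<\infty ,
\]
and the infimum of these series is equivalent to its squared norm. For $n=1$, so is $\|x\|^2+\int_0^\infty h^{-1-2\theta}\|e^{Gh}x-x\|^2dh$. For the left and right translation semigroups on $L^2(0,\infty)$, these spaces are $H^\theta(0,\infty)$ and $H^\theta_+$, respectively.

\smallskip\noindent
{\bf (II)} (Beurling--Lax--Halmos \cite{Lax,Hal}) A closed subspace of $E$ which is invariant under right translations has the form $\Theta L^2(0,\infty;V)$. Here $V$ is a Hilbert space and $\Theta:L^2(\R;V)\to L^2(\R;Y\times U)$ is an isometry commuting with translations.

\smallskip\noindent
{\bf (III)} \cite{BD,BT} For $\alpha>0$, we have $\|e^{Gt}(I-G)^{-1}\|=O(t^{-1/\alpha})$ if and only if $i\R$ lies in the resolvent set of $G$ and $\|(is-G)^{-1}\|\le C\jap s^\alpha$.

\subsection{Sufficiency of the Hautus test}

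\begin{lemma}\label{l:source}
Assume (a), and let $0\le\delta\le1/2$. For $g\in H_+^{\alpha+\delta}$ there is a trajectory $\zeta$ from $0$ with source $g$ such that $\|\zeta\|_{H^\delta_+}\le C\|g\|_{H_+^{\alpha+\delta}}$.
\end{lemma}

\begin{proof}
In terms of Laplace transforms, the trajectories from $0$ with source $g$ are the pairs in $E$ such that $(\lambda-A)\tilde y(\lambda)-B\tilde u(\lambda)=\tilde g(\lambda)$ for $\re\lambda>0$. This relation is preserved under multiplication by scalar functions of $\lambda$. Using the multipliers $(1+\lambda)^{\pm(1/2-\delta)}$, we may therefore assume that $\delta=1/2$.

Since $\alpha+1/2<n$, by (I) we can write $g=\sum g_k$ with $g_k\in H^n_+$ and
\[
d_k:=\|g_k\|+2^{-kn}\|\partial^ng_k\|,\qquad\sum_k2^{k(2\alpha+1)}d_k^2\le C\|g\|^2_{H_+^{\alpha+1/2}} .
\]
Corollary~\ref{c:primal}(i), with $N=2^k$, provides a trajectory from $0$ with source $(1+2^{-k}\partial)g_k$ and norm at most $C2^{k\alpha}d_k$. Apply to it the multiplier $(1+2^{-k}\lambda)^{-1}$. We obtain a trajectory $\zeta_k\in H^1_+$ with source $g_k$ such that
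\[
\|\zeta_k\|+2^{-k}\|\partial\zeta_k\|\le C2^{k\alpha}d_k .
\]
By (I), the sum $\zeta=\sum\zeta_k$ has the required bound in $H_+^{1/2}$.
\end{proof}

\begin{proposition}\label{p:suff}
Assume (a), and let $0\le\delta<1/2$. Then $Y_{\alpha/2+\delta}\subset\cH$, and
\[
\|z_x\|_{H^\delta(0,\infty)}\le C_\delta\|x\|_{Y_{\alpha/2+\delta}} .
\]
\end{proposition}

\begin{proof}
1. We first construct some trajectory from $x$ with this bound. By (I), $x=\sum x_k$, where $c_k=|x_k|_{2^k}$ satisfies
\[
\Sigma:=\sum_k2^{k(\alpha+2\delta)}c_k^2\le C\|x\|^2_{Y_{\alpha/2+\delta}} .
\]
Define $y_k$ and $g_k$ by \eqref{e:cut}, with datum $x_k$ and time $T_k=2^{k\alpha}$. By \eqref{e:cut-est},
\[
\|y_k\|+2^{-k}\|\partial y_k\|\le C2^{k\alpha/2}c_k,\qquad\|g_k\|+2^{-kn}\|\partial^ng_k\|\le C2^{-k\alpha/2}c_k .
\]
By (I), the function $g=\sum g_k$ satisfies $\|g\|^2_{H_+^{\alpha+\delta}}\le C\Sigma$. If $\delta>0$, then (I) also shows that $y=\sum y_k$ satisfies $\|y\|^2_{H^\delta(0,\infty)}\le C\Sigma$. If $\delta=0$, the same bound follows by Schur's test from
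\[
|(y_j,y_k)|\le C\min\{T_j,T_k\}\,c_jc_k=C\,2^{-\alpha|j-k|/2}\,(T_j^{1/2}c_j)(T_k^{1/2}c_k).
\]
Let $\zeta$ be given by Lemma~\ref{l:source}. Then $z=(y,0)-\zeta$ is a trajectory from $x$, and $\|z\|_{H^\delta(0,\infty)}^2\le C\Sigma$.

\smallskip
2. The optimal pair is the orthogonal projection of $z$ on $\cO$. The subspace $\cO^\perp$ is invariant under right translations. Extending functions by zero and using (II), we get
\[
z_x=z-\Theta\,\mathbf 1_{(0,\infty)}\Theta^*z .
\]
The operators $\Theta$ and $\Theta^*$ commute with translations, so they are bounded on $H^\delta(\R)$. Since $\delta<1/2$, extension by zero and multiplication by $\mathbf 1_{(0,\infty)}$ are bounded in $H^\delta$ as well \cite{LM}. The estimate follows.
\end{proof}

\subsection{Necessity of the Hautus test}

\begin{proposition}\label{p:nec}
(i) If $Y_\theta\subset\cH$ for some $\theta>0$, then $\mu(s)\le C\jap s^{2\theta}$.

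(ii) If $M$ is a $\beta$-majorant, then $\mu(s)^2\le C(1+r_P(s))M(\jap s)$.
\end{proposition}

\begin{proof}
In case (i) fix an integer $n>\theta$; in case (ii) let $n$ be as in Section~\ref{ss:key}. Let $N=\jap s$, and let $\phi\in\cD(A^*)$ and $\eta>0$ satisfy
\[
\|\phi\|_Y=1,\qquad\|(is-A)^*\phi\|_Y^2+\|B^*\phi\|_U^2\le\eta^2 .
\]
We must bound $1/\eta$ from above. We may assume that $\eta$ is smaller than a constant depending only on $n$ and $C_A$. Set $x=N^n(N-A)^{-n}\phi$, so that $|x|_N\le C$. We have
\[
N(N-A^*)^{-1}\phi=\frac N{N+is}\Big(\phi-(N-A^*)^{-1}(is-A)^*\phi\Big).
\]
By iteration, $N^n(N-A^*)^{-n}\phi=(N/(N+is))^n\phi+O(\eta)$. Since $|N+is|\le\sqrt2N$, for small $\eta$ this gives
\begin{equation}\label{e:pair}
|(x,\phi)_Y|\ge2^{-n/2-1}.
\end{equation}

(i) By the closed graph theorem, $\|x\|_\cH\le C\|x\|_{Y_\theta}\le CN^\theta$. The test function $p(t)=e^{ist}\chi(\eta t)\phi$ satisfies $\|\cG p\|\le4\eta^{1/2}$. Hence \eqref{e:weak} gives $|(x,\phi)_Y|\le CN^\theta\eta^{1/2}$, and \eqref{e:pair} yields $1/\eta\le CN^{2\theta}$.

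(ii) Corollary~\ref{c:primal}(ii) gives $\|x\|_\cH^2\le CM(N)$. Let $\xi=(is-A_P)^{-1}x$, and write $z_\xi(0)=(\xi,v)$. By \eqref{e:gen}, we have $x=(is-A)\xi-Bv$ and
\[
\|\xi\|_Y^2+\|v\|_U^2=2\re(x,\xi)_\cH\le Cr_P(s)M(N).
\]
Therefore
\[
|(x,\phi)_Y|^2=|(\xi,(is-A)^*\phi)_Y-(v,B^*\phi)_U|^2\le C\eta^2r_P(s)M(N),
\]
and we conclude again by \eqref{e:pair}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:equiv}]
Conditions (a) and (b) are equivalent by Propositions~\ref{p:suff} and~\ref{p:nec}(i). They imply (c) by Proposition~\ref{p:res} and (III).

Assume (c), and let $\beta=\max\{2\theta,\alpha\}$. By Proposition~\ref{p:nec}(i), the function
\[
M(r)=\sup_{s\in\R}\ (1+\mu(s))\min\big\{1,(r/\jap s)^\beta\big\},\qquad r\ge1,
\]
is finite, and by construction it is a $\beta$-majorant. By (III), $r_P(s)\le C\jap s^\alpha$. For all $s$ and $r$, Proposition~\ref{p:nec}(ii) then gives
\[
(1+\mu(s))^2\le C\jap s^\alpha M(\jap s)\le Cr^\alpha M(r)\max\{1,\jap s/r\}^{2\beta}.
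\]
Hence $M(r)^2\le Cr^\alpha M(r)$. So $M(r)\le Cr^\alpha$, which implies (a).
\end{proof}

\subsection{Decay of the optimal pair. Approximation by finite horizons}

\begin{proposition}[Statements S5 and S6 of Theorem~\ref{t:main}]
Under (a), Statements S5 and S6 hold.
\end{proposition}

\begin{proof}
Let $K(h,x)=\inf\{\|x_0\|_\cH+h\|x_1\|_{\cD(A_P)}:x=x_0+x_1\}$. By (c) and the identity $x_1-J_Nx_1=-N^{-1}J_NA_Px_1$,
\begin{equation}\label{e:K}
\|\Phi(t)x\|_\cH\le CK(t^{-1/\alpha},x),\qquad\|x-J_N^mx\|_\cH\le CK(1/N,x).
\end{equation}
Let $0<\delta<1/2$. By (I) and Lemma~\ref{l:dual}(iii), the norm of $x$ in $(\cH,\cD(A_P))_{\delta,2}$ is equivalent to $\|z_x\|_{H^\delta(0,\infty)}$. Proposition~\ref{p:suff} thus gives
\begin{equation}\label{e:K2}
\sup_{h>0}h^{-2\delta}K(h,x)^2+\int_0^\infty h^{-2\delta}K(h,x)^2\,\frac{dh}h\le C_\delta\|x\|^2_{Y_{\alpha/2+\delta}} .
\end{equation}
By Fubini's theorem,
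\[
\int_0^\infty t^{2\delta/\alpha}\|z_x(t)\|^2dt=\frac{2\delta}\alpha\int_0^\infty t^{2\delta/\alpha}\|\Phi(t)x\|_\cH^2\,\frac{dt}t .
\]
So S5 follows from \eqref{e:K} and \eqref{e:K2}. For $\delta=0$, both S5 and the bound on the supremum in \eqref{e:K2} are contained in Proposition~\ref{p:suff}.

Let $\cO_T$ be the closure in $E$ of the set of all $\cG p$ with $p\in\cT$ supported in $[0,T)$. As in Lemma~\ref{l:dual}, $z_{x,T}$ is the orthogonal projection of $z_x$ on $\cO_T$. This gives the equality in S6, and it remains to estimate the distance from $z_x$ to $\cO_T$.

Take $N=T^{1/\alpha}$ and $p=P\Phi(\cdot)J_N^mx$. With $p_j$ as in Proposition~\ref{p:adjoint}, the functions $\cG(\chi_TQ_N^mp_j)\in\cO_T$ converge to $\chi_Tz_{J_N^mx}-(\chi_T'p,0)$. Hence
\[
\|z_x-z_{x,T}\|\le\|x-J_N^mx\|_\cH+\|\Phi(T/2)x\|_\cH+\frac3T\|p\|_{L^2(T/2,\infty)} .
\]
By \eqref{e:P} applied to $\Phi(T/2)x$, and since $M(N)=CT$, the last term is at most $C\|\Phi(T/2)x\|_\cH$. By \eqref{e:K}, the right-hand side is then at most $CK(T^{-1/\alpha},x)$, and \eqref{e:K2} gives S6.
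\end{proof}

\section{Illustration}\label{s:five}

\subsection{A fluid-structure interaction with interface control}
Let $\Omega_e$ and $\Omega$ be smooth bounded domains in $\R^d$, $d=2,3$, such that $\overline{\Omega}_e\subset\Omega$ and $\Omega_f=\Omega\setminus\overline{\Omega}_e$ is connected. An elastic body occupies $\Omega_e$ and a viscous fluid occupies $\Omega_f$. The interface is $\Gamma=\partial\Omega_e$. The outer boundary $\partial\Omega$ consists of a {\em non-empty} relatively open outlet $\Gamma_1$ and of its complement $\Gamma_0$. Let $\nu$ be the outward normal to $\Omega_e$ or to $\Omega$, let $\varepsilon$ be the symmetric gradient, and let $\sigma(w)=\lambda_0(\dv w)I+2\lambda_1\varepsilon(w)$ with $\lambda_0\ge0$ and $\lambda_1>0$. The fluid velocity $v$, the pressure $\pi$ and the displacement $w$ satisfy
\begin{equation}\label{e:fsi}
\begin{cases}
v_t-\Delta v+\nabla\pi=0,\quad\dv v=0&\text{in }\Omega_f,\\
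w_{tt}-\dv\sigma(w)+w=0&\text{in }\Omega_e,\\
v=w_t,\quad\sigma(w)\nu-(2\varepsilon(v)-\pi I)\nu=u&\text{on }\Gamma,\\
v=0&\text{on }\Gamma_0,\\
(2\varepsilon(v)-\pi I)\nu=0&\text{on }\Gamma_1 .
\end{cases}
\end{equation}
The control acts as in \cite{LTu,BL}. The term $+w$ removes the rigid displacements. The outlet removes the undamped modes with fluid at rest which may occur in a closed cavity \cite{AT}.

\smallskip
We extend $v$ by $w_t$ to $\Omega_e$, and we set
\begin{gather*}
\cV=\{\psi\in H^1(\Omega)^d:\ \dv\psi=0\text{ in }\Omega_f,\ \psi=0\text{ on }\Gamma_0\},\\
a_e(w,\psi)=\int_{\Omega_e}\big(\sigma(w):\varepsilon(\bar\psi)+w\cdot\bar\psi\big),\qquad
a_f(v,\psi)=2\int_{\Omega_f}\varepsilon(v):\varepsilon(\bar\psi).
\end{gather*}
Let $H$ be the closure of $\cV$ in $L^2(\Omega)^d$. We take $U=L^2(\Gamma)^d$ and $Y=H^1(\Omega_e)^d\times H$, with the energy norm $\|(w,v)\|_Y^2=a_e(w,w)+\|v\|^2_{L^2(\Omega)}$. A state $y=(w,v)$ belongs to $\cD(A)$ if $v\in\cV$ and there is $v_1\in H$ with
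\[
(v_1,\psi)_\Omega+a_e(w,\psi)+a_f(v,\psi)=0\qquad\forall\psi\in\cV ;
\]
in that case $Ay=(v|_{\Omega_e},v_1)$. We have $\re(Ay,y)_Y=-a_f(v,v)$, and $I-A$ is onto by Korn's inequality and the Lax--Milgram lemma. Hence $A$ generates a contraction semigroup.

With $\mathcal J(w,v)=(-w,v)$, a direct computation gives $\mathcal JA\mathcal J\subset A^*$. Equality holds because both operators are maximal dissipative. Finally, $B^*(w,v)=v|_\Gamma$ is bounded on $\cD(A^*)$ by Korn's inequality. Thus Assumption~\ref{h:basic} holds, and \eqref{e:state} is the weak form of \eqref{e:fsi}.

\begin{theorem}\label{t:fsi}
(i) For the system \eqref{e:fsi} we have $\mu(s)\le C\jap s$. Hence every state in $\cD((I-A)^{1/2})$ has finite cost, and the conclusions of Theorems~\ref{t:equiv} and~\ref{t:main} hold with $\alpha=1$.

(ii) Let $\Omega_e$ be the unit ball, $\Omega$ a concentric ball, and $\Gamma_0=\emptyset$. For every $\theta\in(0,1/2)$, some state in $\cD((I-A)^\theta)$ has infinite cost under all controls. For every $\theta\in(0,1)$, some state $x\in\cD((I-A)^\theta)$ satisfies $\int_0^\infty\|e^{At}x\|_Y^2\,dt=\infty$.
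\end{theorem}

We write $\cA=-\dv\sigma+I$, and for $s>0$ we set
\[
\|\varphi\|_{1,s}=\|\varphi\|_{H^1(\Omega_e)}+s\|\varphi\|_{L^2(\Omega_e)},\qquad
[h]_s=\|h\|_{L^2(\Gamma)}+s^{-1/2}\|h\|_{H^{1/2}(\Gamma)} .
\]
The following lemma is proved in the Appendix.

\begin{lemma}\label{l:lame}
Let $s\ge s_0>0$ and $\varphi\in(H^2\cap H^1_0)(\Omega_e)^d$. Set $g=(\cA-s^2)\varphi$ and $\tau=\sigma(\varphi)\nu$. Then, with $C$ independent of $s$ and $\varphi$,
\[
\|\varphi\|_{1,s}\le C\big(\|\tau\|_{L^2(\Gamma)}+\|g\|_{L^2}\big),\qquad
[\tau]_s\le C\big(\|\varphi\|_{1,s}+\|g\|_{L^2}\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:fsi}(i)]
Let $y=(w,v)\in\cD(A)$ and $(is-A)y=(f_1,f_2)$, that is,
\begin{equation}\label{e:res}
\begin{gathered}
isw-v=f_1\quad\text{in }\Omega_e,\\
is(v,\psi)_\Omega+a_e(w,\psi)+a_f(v,\psi)=(f_2,\psi)_\Omega\qquad\forall\psi\in\cV .
\end{gathered}
\end{equation}
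Set $\eta=\|(f_1,f_2)\|_Y+\|v\|_{L^2(\Gamma)}$. Since $A^*=\mathcal JA\mathcal J$ and the system is real, it suffices to prove that $\|y\|_Y\le C\jap s\eta$ for $s\ge0$. By Korn's inequality and the dissipation identity, $\rho:=\|v\|_{H^1(\Omega_f)}$ satisfies
\begin{equation}\label{e:diss}
\rho^2\le C\big(a_f(v,v)+\|v\|_{L^2(\Gamma)}^2\big)\le C\big(\eta\|y\|_Y+\eta^2\big).
\end{equation}

{\bf 1. Two extensions. }
Fix a smooth field on $\partial\Omega$, supported in $\Gamma_1$ and with non-zero flux. For $h\in H^{1/2}(\Gamma)^d$, let $\cE h$ be the solution of the stationary Stokes system in $\Omega_f$ with the following Dirichlet data: $h$ on $\Gamma$, and on $\partial\Omega$ the multiple of the fixed field which makes the total flux vanish. Then
\[
\|\cE h\|_{H^1(\Omega_f)}\le C\|h\|_{H^{1/2}(\Gamma)},\qquad\|\cE h\|_{L^2(\Omega_f)}\le C\|h\|_{L^2(\Gamma)} .
\]
The second bound follows by transposition from the $H^2$ regularity of the Stokes problem \cite{Tem}.

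For $s\ge s_0>0$, $h$ also has an extension $\psi$ to $\Omega_e$ with
\begin{equation}\label{e:ext}
\|\psi\|_{1,s}\le Cs^{1/2}[h]_s .
\end{equation}
In local coordinates, it is obtained by multiplying the tangential Fourier transform of $h$ by $\exp(-x_d\sqrt{|\xi|^2+s^2})$.

\smallskip
{\bf 2. Small frequencies. }
For $s=0$, test \eqref{e:res} with $\psi=w$ in $\Omega_e$ and $\psi=\cE(w|_\Gamma)$ in $\Omega_f$. This gives $\|y\|_Y\le C(\eta+\rho)$, so that $\|y\|_Y\le C\eta$ by \eqref{e:diss}. By perturbation, the same bound holds for $0\le s\le s_0$ with some $s_0>0$. From now on $s\ge s_0$, and we set
\[
\Xi=s\eta+s^{1/2}\rho .
\]
It suffices to show that $\|y\|_Y\le C\Xi$, because \eqref{e:diss} and Young's inequality then give $\|y\|_Y\le Cs\eta$.

\smallskip
{\bf 3. The fluid. }
Test \eqref{e:res} with $\psi_0=v-\cE(v|_\Gamma)$ in $\Omega_f$ and $\psi_0=0$ in $\Omega_e$. We get $s|(v,\psi_0)_\Omega|\le C(\rho^2+\eta\rho)$. Since $\|v\|_{L^2(\Omega_f)}^2\le|(v,\psi_0)_\Omega|+C\eta\|v\|_{L^2(\Omega_f)}$, it follows that
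\begin{equation}\label{e:fluid}
s\|v\|_{L^2(\Omega_f)}\le C\Xi .
\end{equation}
In $\Omega_e$ we have $(\cA-s^2)w=f_2+isf_1\in L^2$, so Green's formula defines $\sigma(w)\nu$ in $H^{-1/2}(\Gamma)^d$. By \eqref{e:res} and \eqref{e:fluid},
\begin{equation}\label{e:traction}
|\langle\sigma(w)\nu,h\rangle|=|(f_2-isv,\cE h)_{\Omega_f}-a_f(v,\cE h)|\le C\Xi\,[h]_s .
\end{equation}

{\bf 4. The solid. }
On $\Gamma$ we have $w=(v+f_1)/(is)$, so that $[w]_s\le Cs^{-2}\Xi$. Let $w_2$ solve $(\cA+s^2)w_2=0$ in $\Omega_e$, with $w_2=w$ on $\Gamma$. The Dirichlet principle, Green's formula and \eqref{e:ext} give
\[
\|w_2\|_{1,s}\le Cs^{-3/2}\Xi,\qquad|\langle\sigma(w_2)\nu,h\rangle|\le Cs^{-1}\Xi\,[h]_s .
\]
The function $\varphi=w-w_2$ vanishes on $\Gamma$, and $g=(\cA-s^2)\varphi=f_2+isf_1+2s^2w_2$ satisfies $\|g\|_{L^2}\le C\Xi$. In particular $\varphi\in H^2$. Take $h=\tau:=\sigma(\varphi)\nu$ in the last display and in \eqref{e:traction}. We obtain $\|\tau\|^2_{L^2(\Gamma)}\le C\Xi[\tau]_s$. Lemma~\ref{l:lame} now yields
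\[
\|\varphi\|_{1,s}^2\le C\Xi[\tau]_s+C\Xi^2\le C\Xi\|\varphi\|_{1,s}+C\Xi^2 .
\]
Hence $\|w\|_{1,s}\le C\Xi$. Together with \eqref{e:fluid} and the relation $v=isw-f_1$ in $\Omega_e$, this gives $\|y\|_Y\le C\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fsi}(ii)]
In this proof $x$ is the space variable and $r=|x|$. Let $e=f(r)x/r$ be the gradient of a non-constant radial Neumann eigenfunction of the Laplacian in the unit ball. Then $e=0$ on $\Gamma$ and $\cA e=\omega^2e$, where $\omega$ can be taken arbitrarily large. We normalize $\omega\|e\|_{L^2}=1$. Then $\|e\|_{H^1}\le C$, and $b:=f'(1)=O(1)$ by Lemma~\ref{l:lame}.

For $s>0$ and $\gamma\in\mathbb C$, let $j=x/r^d$ and define
\[
w=e+\gamma(x\cdot\nabla)e,\qquad v=isw\ \text{ in }\Omega_e,\qquad v=is\gamma b\,j\ \text{ in }\Omega_f .
\]
The two traces of $v$ on $\Gamma$ agree, so $v\in\cV$. For $\psi\in\cV$ put $\ell(\psi)=\int_\Gamma\nu\cdot\bar\psi$. The field $j$ is the gradient of a radial harmonic function, and $\psi$ has the same flux through the two spheres. Integration by parts therefore gives
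\[
(j,\psi)_{\Omega_f}=c_0\ell(\psi),\qquad a_f(j,\psi)=c_1\ell(\psi),
\]
with constants $c_0,c_1>0$. The equation for $f$ gives $f''(1)=(1-d)b$. Hence $\sigma(w)\nu=b(c_2+c_3\gamma)\nu$, where $c_2=\lambda_0+2\lambda_1$ and $c_3=(2-d)c_2+(d-1)\lambda_0$. The left-hand side of the second equation in \eqref{e:res} thus equals
\[
\big((\cA-s^2)w,\psi\big)_{\Omega_e}+b\,\big(c_2+\gamma(c_3-c_0s^2+ic_1s)\big)\,\ell(\psi).
\]
We choose
\[
s^2=\omega^2+\frac{2c_2}{c_0},\qquad\gamma=\frac{c_2}{c_0s^2-ic_1s-c_3}=\frac{c_2}{c_0s^2}+O(s^{-3}).
\]
The boundary term vanishes, so $y=(w,v)\in\cD(A)$ and $\|(is-A)y\|_Y=\|(\cA-s^2)w\|_{L^2}$. Since $(\cA-\omega^2)(x\cdot\nabla)e=2(\omega^2-1)e$, we have
\[
(\cA-s^2)w=\Big(2\gamma(\omega^2-1)-\frac{2c_2}{c_0}\Big)e-\frac{2c_2}{c_0}\,\gamma\,(x\cdot\nabla)e .
\]
The first coefficient is $O(s^{-1})$. For large $\omega$ we conclude that
\[
\|y\|_Y\ge s\|w\|_{L^2}\ge\tfrac12,\qquad\|(is-A)y\|_Y\le Cs^{-2},\qquad\|v\|_{L^2(\Gamma)}\le Cs^{-1}.
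\]
Taking $\phi=\mathcal Jy$ in \eqref{e:hautus}, we get $\mu(-s)\ge cs$ along a sequence $s\to\infty$. For the pair $(A,0)$, the same vectors give the lower bound $cs^2$. Both assertions now follow from Proposition~\ref{p:nec}(i).
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:lame}]
Set $W=\sigma(\varphi):\varepsilon(\bar\varphi)$ and $F=\|\varphi\|_{1,s}+\|g\|_{L^2}$. Since $\varphi=0$ on $\Gamma$, the quantities $W$, $|\tau|^2$ and $|\partial_\nu\varphi|^2$ are comparable there.

\smallskip
1. We use the classical multipliers for the Lam\'e system \cite{Lio}. Integration by parts gives
\[
\re\big(g,2(x\cdot\nabla)\varphi+(d-1)\varphi\big)=\int_{\Omega_e}\big(W+(s^2-1)|\varphi|^2\big)-\int_\Gamma(x\cdot\nu)W .
\]
With the inequalities of Korn and Poincar\'e, this proves the first estimate for $s\ge1$. For $s\le1$ it follows from $\re(g,\varphi)\ge\int_{\Omega_e}W$. Next, let $\kappa$ be a smooth field equal to $\nu$ on $\Gamma$. Then $2\re(g,(\kappa\cdot\nabla)\varphi)=-\int_\Gamma W+O(\|\varphi\|_{1,s}^2)$, whence
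\begin{equation}\label{e:hidden}
\|\partial_\nu\varphi\|_{L^2(\Gamma)}\le C\big(\|\varphi\|_{1,s}+\|(\cA-s^2)\varphi\|_{L^2}\big).
\end{equation}

2. It remains to show that $\|\tau\|_{H^{1/2}(\Gamma)}\le Cs^{1/2}F$. Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is the component of $\varphi$ along the Dirichlet eigenfunctions of $\cA$ with eigenvalues at most $2s^2$. Then $\|\cA\varphi_2\|_{L^2}\le2\|g\|_{L^2}$. By elliptic regularity and the trace theorem, $\|\sigma(\varphi_2)\nu\|_{H^{1/2}(\Gamma)}\le CF$.

The function $\varphi_1$ is smooth, and it satisfies
\[
\|\varphi_1\|_{H^2}+s\|\varphi_1\|_{H^1}+\|(\cA-s^2)\varphi_1\|_{H^1}\le CsF .
\]
By \eqref{e:hidden}, $\|\partial_\nu\varphi_1\|_{L^2(\Gamma)}\le CF$. Let $X$ be a smooth vector field on $\overline\Omega_e$ tangent to $\Gamma$. Then $X\varphi_1$ vanishes on $\Gamma$, and the commutator $[\cA,X]$ has order two. Applying \eqref{e:hidden} to $X\varphi_1$, we get $\|\partial_\nu X\varphi_1\|_{L^2(\Gamma)}\le CsF$. Finitely many such fields span the tangent spaces of $\Gamma$, so $\|\partial_\nu\varphi_1\|_{H^1(\Gamma)}\le CsF$. Interpolation gives $\|\partial_\nu\varphi_1\|_{H^{1/2}(\Gamma)}\le Cs^{1/2}F$. Since $\sigma(\varphi_1)\nu$ is the product of a smooth matrix and $\partial_\nu\varphi_1$, the proof is complete.
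\end{proof}

\end{document}
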